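# A Square-Root Law for Learning Monotone Dynamic Programs: Fixed Horizons and Independent or Common-Factor Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotonicity is widely used to accelerate approximate dynamic programming, but its worth in high dimension has been unclear. We consider finite-horizon problems on a $d$-dimensional grid, with finitely many actions and bounded contributions. The contributions are nondecreasing in the state, and the transition function is nondecreasing in both the state and $n$ unobserved shocks. Both are unknown, and neither needs to be smooth or sparse. Fix the horizon (at least two), the number of actions and a small accuracy, and let $d$ and the grid resolution be polynomial in $n$. For independent shocks, we show that $\exp(O(\sqrt n\log^3 n))$ trajectories suffice to learn a near-optimal policy, and that $\exp(\Omega(\sqrt n))$ are necessary in the worst case. Without monotonicity of the contributions, or without monotonicity in the shocks, $\exp(\Omega(n))$ are necessary. For Gaussian shocks with common correlation $\rho\ge0$, the factor $\sqrt n$ becomes $\sqrt{\min\{n,1/\rho\}}$. Any fixed positive correlation therefore makes the sample complexity quasi-polynomial, and at $\rho=1/2$ it is not polynomial. These results concern samples, not running time.

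## 1. Introduction

A sequential decision problem whose state has many coordinates cannot be tabulated, so approximate dynamic programming (ADP) has to rely on structure. One of the most common structures is monotonicity. Jiang and Powell (2015) built the Monotone-ADP algorithm around it, proved convergence when every state is visited infinitely often, and reported large savings in up to seven dimensions. They expected monotonicity to help substantially when the state space is too large for an exact solution. This paper asks how large that help can be, measured by the number of trajectories that must be observed.

At first sight it is small. The cube $\{0,1\}^d$ contains about $2^d/\sqrt d$ mutually incomparable states, and monotonicity says nothing about their values. For this to matter, however, the system must concentrate on such states. In many models the next state is also monotone in the random inputs, and we show that this changes the exponent. The following kinds of dynamics have this property.

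- **Additive shocks.** The next state is $h(S_t,a_t)+W_{t+1}$, rounded and clipped, where $h$ is nondecreasing in the state. Jiang and Powell use updates of this form for prices, renewable supply and health indicators.
- **Interacting components.** Given the current state and action, the components of a system move independently, and each does better when the others are in better condition. Every component may depend on all of the others.
- **Common factors.** Many shocks load positively on one source of risk, such as the weather or the market.

Our contributions are as follows. Suppose that the contributions are bounded and nondecreasing in the state, and that the transition function is nondecreasing in the state and in $n$ shocks. Let the shocks be Gaussian with common correlation $\rho\ge0$. The case $\rho=0$ covers independent shocks with any marginal distributions. Write $n_\rho=\min\{n,1/\rho\}$. Fix a horizon $T\ge2$, a number of actions and a small accuracy, and take $n$ state coordinates with polynomially many levels each. Theorems 1 and 2 show that, for large $n_\rho$, the worst-case number $N$ of trajectories needed satisfies

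$$
c\sqrt{n_\rho}\ \le\ \ln N\ \le\ c'\sqrt{n_\rho}\,\ln^3 n .
$$

The upper bound holds for every $n_\rho$. It uses only states and contributions observed under uniformly random actions. At $\rho=1/2$ we also prove $\ln N\ge c\ln^{3/2}n$.

Two obstacles separate this problem from learning a monotone function under a product distribution. First, the distribution of the state is an unknown nonlinear image of shocks that are never seen. We construct one small family of monotone functions that approximates every monotone function under *all* such distributions. Second, a policy can steer toward the states where an approximation is wrong. We show that, in a monotone problem, an entropy-regularized optimal policy is stable under exactly the errors that this family makes.

The results have three limitations. The algorithm is not computationally efficient. The exponent grows polynomially with the horizon, which is unavoidable, but our upper and lower bounds have different powers. Finally, we assume more than a monotone value function, and Proposition 2 shows that some further assumption is necessary.

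Section 2 reviews related work. Sections 3, 4 and 5 give the model, the algorithm and the assumptions. Section 6 proves the upper bound, with several supporting proofs deferred to Appendix A. Section 7 proves the lower bounds, and Section 8 concludes.

## 2. Literature Review

Monotonicity-preserving updates were used in ADP by Papadaki and Powell (2002). Their asymptotic convergence was studied by Kunnumkal and Topaloglu (2008) and Jiang and Powell (2015). For contextual bandits with rewards that are monotone in a scalar context, Chatterjee and Sen (2021) give minimax regret rates.

Bshouty and Tamon (1996) showed that monotone Boolean functions can be learned under a product distribution from $\exp(\tilde O(\sqrt n))$ samples. Blum, Burch and Langford (1998) proved lower bounds, and Kunsch (2019) and Harms and Yoshida (2022) treat continuous product distributions. The square root in our results, and the use of low-degree polynomials, come from this line of work. Our first lower bound adapts the random monotone formulas of Talagrand (1996).

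In those results the independent coordinates are observed. Writing a dependent distribution as a monotone image of a product distribution is a known device (see Graham and Grimmett, 2006), and it gives a small cover of the monotone functions for each *fixed* image. Such covers do not by themselves imply learnability when the distribution is unknown (Dudley et al., 1994). Lemma 2 supplies a cover that does not depend on the distribution.

In reinforcement learning, tabular guarantees grow with the number of states (Azar, Munos and Kappen, 2013). Guarantees for factored models are exponential in the number of coordinates on which each coordinate depends (Kearns and Koller, 1999). General function approximation bounds, such as those of Xie et al. (2022), involve the logarithm of the size of the function class, which is exponential in $d$ for monotone functions. We know of no earlier bound that is subexponential in $d$ for the problems studied here.

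Dimension-free guarantees do exist when a conditional simulator can be called before every decision (Kearns, Mansour and Ng, 2002; Chen and Goldberg, 2018; Zhang and Jaillet, 2025). Our learner has no simulator and must produce a policy from past trajectories. We use two standard tools: policy selection from random trajectories (Kearns, Mansour and Ng, 1999) and entropy-regularized Bellman equations (see Geist, Scherrer and Pietquin, 2019).

## 3. Mathematical Formulation

The state space is $\mathcal S=\{0,1,\dots,R\}^d$. All vectors are ordered componentwise. The action set $\mathcal A$ has $A\ge2$ elements. From a fixed initial state $S_0=s_0$, the system evolves by

$$
S_{t+1}=f_t(S_t,a_t,W_{t+1}),\qquad t=0,\dots,T-1,
$$

where $W_t\in\mathbb R^n$ is the vector of shocks and each $f_t$ is Borel measurable. A policy $\pi$ may be randomized and may depend on past states and actions. Its value is

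$$
J(\pi)=\mathbf E\Big[\sum_{t=0}^{T-1}C_t(S_t,a_t)+C_T(S_T)\Big].
$$

Let $J^*=\sup_\pi J(\pi)$. We call $\pi$ *$\varepsilon$-optimal* if $J(\pi)\ge J^*-\varepsilon$.

The shocks have the form

$$
W_t=BG_t, \tag{3.1}
$$

where $G_1,\dots,G_T$ are independent standard Gaussian vectors in $\mathbb R^m$, and $B$ is a nonzero $n\times m$ matrix with nonnegative entries. Section 5.1 explains why this covers many non-Gaussian models.

**Definition 3.1.** The *diversification* of the shocks is

$$
\kappa(B)=\min\{\|v\|_2:\ v\in\mathbb R^m,\ Bv\ge B\mathbf 1\}.
$$

It is the length of the shortest change in $G_t$ that improves every shock at least as much as raising all coordinates of $G_t$ by one.

Our main example is the *one-factor model* with correlation $\rho\in[0,1)$:

$$
W_{t,i}=\sqrt\rho\,G_{t,0}+\sqrt{1-\rho}\,G_{t,i},\qquad i=1,\dots,n. \tag{3.2}
$$

**Proposition 1.** *We have $1\le\kappa(B)\le\sqrt m$ and $\kappa(I_n)=\sqrt n$. In the model (3.2), $\kappa(B)\le\sqrt{2n_\rho}$, where $n_\rho=\min\{n,1/\rho\}$.*

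*Proof.* See Appendix A. ∎

The learner does not know $f_t$, $C_t$ or $B$. It runs $N$ episodes from $s_0$, observes the states and contributions but not the shocks, and then outputs a policy.

## 4. Algorithm

The algorithm builds a finite class of policies before seeing any data and then selects one of them. Its inputs are $d,R,A,T,m$, a bound $\kappa\ge1$, an accuracy $\varepsilon\in(0,1/2]$ and a failure probability $\delta\in(0,1/2]$. Set

$$
\begin{gathered}
\tau=\frac{\varepsilon}{8T\ln A},\qquad \zeta=\frac{\varepsilon\tau}{16T},\qquad K=\Big\lceil\frac1\zeta\Big\rceil,\qquad b=\Big\lceil4\ln\frac{8mT}{\zeta}\Big\rceil,\qquad M=mTb,\\
\eta=\frac{\zeta}{64\,b\,\kappa\sqrt T},\qquad k=\Big\lceil\frac4\eta\ln\frac{128A^T(dR+K)}{\varepsilon}\Big\rceil .
\end{gathered} \tag{4.1}
$$

Let $\omega$ be uniform on $[0,1]^M$. For real $j\in[-2,2]$, define the random bit vector

$$
Z^j=\big(\mathbf 1\{\omega_i\le\tfrac12+j\eta\}\big)_{i=1}^M .
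$$

These vectors increase with $j$, and $Z^0$ is uniform on $\{0,1\}^M$. In the analysis, $Z^0$ will hold the leading binary digits of all the randomness in an episode. The other vectors represent slightly worse or slightly better luck.

**Definition 4.1.** For $j\in\{-2,-1,0,1\}$, let $\mathcal B_j(L)$ be the set of sums of $L$ random variables of the form

$$
\mathbf 1\{P(Z^{j+1/2})>0\},
$$

where each $P$ is a real polynomial of degree at most $k$. A *sketch* is a tuple $\sigma=(v^-,y^-,y^+,v^+)$ with

$$
v^-\in\mathcal B_{-2}(K),\qquad y^-\in\mathcal B_{-1}(R)^d,\qquad y^+\in\mathcal B_0(R)^d,\qquad v^+\in\mathcal B_1(K).
$$

A sketch is a short description of a synthetic data set. It asserts that the random state $y^-$ is worth at least $v^-$, and that the random state $y^+$ is worth at most $v^+$. We fit a monotone function to these assertions.

**Definition 4.2.** For each sketch $\sigma$, fix a nondecreasing function $g_\sigma:\mathcal S\to\{0,\dots,K\}$ that minimizes

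$$
\operatorname{err}_\sigma(g)=\mathbf P\big(g(y^-)<v^-\ \text{ or }\ g(y^+)>v^+\big)
$$

among all such functions. Let $\mathcal G$ be the set of all the $g_\sigma$.

A *prefix* is an action sequence $\alpha\in\mathcal A^t$ with $0\le t<T$. A policy in the class $\Pi$ is specified by one function $\hat g_{\alpha,a}\in\mathcal G$ for every prefix $\alpha$ and action $a$. After playing $\alpha$ and reaching state $s$, it chooses $a$ with probability

$$
\pi(a\mid\alpha,s)\ \propto\ \exp\Big(\frac{\hat g_{\alpha,a}(s)}{K\tau}\Big). \tag{4.2}
$$

Figure 1 gives the complete procedure.

---

**Step 0.** Construct $\mathcal G$ and $\Pi$, and set $N=\lceil 8A^{2T}\varepsilon^{-2}\ln(2|\Pi|/\delta)\rceil$.

**Step 1.** Run $N$ episodes with independent, uniformly random actions. Let $Y^i$ be the total contribution of episode $i$.

**Step 2.** For each $\pi\in\Pi$, compute

$$
\hat J(\pi)=\frac1N\sum_{i=1}^N Y^i\prod_{t=0}^{T-1}A\,\pi\big(a_t^i\mid (a_0^i,\dots,a_{t-1}^i),S_t^i\big).
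$$

**Step 3.** Output a maximizer of $\hat J$ over $\Pi$.

---

**Figure 1.** Policy selection from monotone sketches.

Step 0 enumerates all sketches and solves an isotonic fitting problem on all of $\mathcal S$ for each one. It is finite but very expensive, and it uses no data.

## 5. Assumptions

**Assumption 5.1.** For every $t$ and $a$:

1. $f_t(s,a,w)$ is nondecreasing in $s$;
2. $C_t(s,a)$ and $C_T(s)$ are nondecreasing in $s$;
3. $f_t(s,a,w)$ is nondecreasing in $w$.

Parts 1 and 2 are the sufficient conditions for a monotone value function given by Jiang and Powell (2015). Part 3 is the additional requirement.

**Assumption 5.2.** The contributions are nonnegative, and

$$
\sum_{t<T}\max_{s,a}C_t(s,a)+\max_sC_T(s)\le1 .
$$

**Assumption 5.3.** The shocks satisfy (3.1), with $\kappa(B)\le\kappa$.

### 5.1. Remarks on the shocks

Any nondecreasing transformation of $W_t$ can be absorbed into $f_t$. By the quantile transform, $B=I_n$ therefore covers independent shocks with arbitrary unknown marginals. Applying conditional quantile transforms one coordinate at a time, it also covers dependent shocks in which each coordinate is stochastically increasing in the preceding ones.

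The model need not be given by a transition function. Suppose that the coordinates of $S_{t+1}$ are conditionally independent given $(S_t,a_t)$, and that each is stochastically increasing in $S_t$. Their conditional quantile functions then define an $f_t$ that satisfies parts 1 and 3, with $n=d$ and $B=I_d$.

## 6. Sample Complexity Analysis

**Theorem 1.** *Under Assumptions 5.1–5.3, the algorithm of Figure 1 outputs an $\varepsilon$-optimal policy with probability at least $1-\delta$. For an absolute constant $c_1$, the number of episodes satisfies*

$$
N\le\exp\Big(c_1\,\kappa\,T^{7/2}\,\varepsilon^{-2}\,\ln A\ \ln^3\frac{mdRAT}{\varepsilon}\Big)\,\ln\frac2\delta .
$$

For independent shocks, with $A$ and $\varepsilon$ fixed and $d,R$ polynomial in $n$, this bound is $\exp(o(n))$ for all horizons $T\le n^{1/7-c}$, where $c>0$ is fixed.

We need several preliminary results. The first says that a monotone function of the bits can be replaced by a low-degree object, at the price of a small change in luck.

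**Lemma 1.** *Let $h:\{0,1\}^M\to\{0,\dots,L\}$ be nondecreasing, and let $j\in\{-2,-1,0,1\}$. There is $\beta\in\mathcal B_j(L)$ such that*

$$
\mathbf P\big(h(Z^j)\le\beta\le h(Z^{j+1})\big)\ge1-2Le^{-\eta k/4}.
$$

*Proof.* See Appendix A. ∎

The variable $\beta$ is a function of the bits, which a policy cannot see. The next lemma converts it into a function of the state.

**Lemma 2.** *Let $\underline x,\overline x:\{0,1\}^M\to\mathcal S$ and $g:\mathcal S\to\{0,\dots,K\}$ be nondecreasing. There is $\hat g\in\mathcal G$ for which the following holds with probability at least $1-\varepsilon/(16A^T)$. Every state $s$ with $\underline x(Z^0)\le s\le\overline x(Z^0)$ satisfies*

$$
g\big(\underline x(Z^{-2})\big)\le\hat g(s)\le g\big(\overline x(Z^{2})\big).
$$

*Proof.* Let $\delta_0=4(dR+K)e^{-\eta k/4}$. By (4.1), $\delta_0\le\varepsilon/(32A^T)$.

Apply Lemma 1 to $g\circ\underline x$, to $g\circ\overline x$, and to each coordinate of $\underline x$ and $\overline x$. This gives a sketch $\sigma$ such that, with probability at least $1-\delta_0$,

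$$
\begin{aligned}
g(\underline x(Z^{-2}))&\le v^-\le g(\underline x(Z^{-1})), &\qquad \underline x(Z^{-1})&\le y^-\le\underline x(Z^0),\\
\overline x(Z^0)&\le y^+\le\overline x(Z^1), &\qquad g(\overline x(Z^{1}))&\le v^+\le g(\overline x(Z^{2})).
\end{aligned} \tag{6.1}
$$

On this event, monotonicity of $g$ gives $g(y^-)\ge v^-$ and $g(y^+)\le v^+$. Hence $\operatorname{err}_\sigma(g)\le\delta_0$.

Take $\hat g=g_\sigma$. It minimizes the error, so $\operatorname{err}_\sigma(\hat g)\le\delta_0$ as well. Thus, with probability at least $1-2\delta_0$, both (6.1) and the inequalities $\hat g(y^-)\ge v^-$ and $\hat g(y^+)\le v^+$ hold. In that case every $s$ in the statement satisfies $y^-\le s\le y^+$. Since $\hat g$ is nondecreasing,

$$
g(\underline x(Z^{-2}))\le v^-\le\hat g(y^-)\le\hat g(s)\le\hat g(y^+)\le v^+\le g(\overline x(Z^2)).\qquad∎
$$

We now connect the bits to the decision problem. Let $\Phi$ be the standard normal distribution function, applied coordinatewise, and put

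$$
F_t(s,a,u)=f_t\big(s,a,B\Phi^{-1}(u)\big),\qquad u\in(0,1)^m .
$$

Extend $F_t$ to $u\in[0,1]^m$ as the componentwise supremum over interior points $u'\le u$, with the empty supremum equal to $0$. The extension is nondecreasing in $(s,u)$. The true system is driven by independent uniform inputs $U_1,\dots,U_T$.

**Definition 6.1.** Split the $M$ bits into blocks of $b$ bits, one for each period $t\le T$ and coordinate $i\le m$. Let $I_{t,i}(z)\in\{0,\dots,2^b-1\}$ be the integer whose binary digits form that block of $z$. Let $E_{t,i}$ be uniform on $[0,1]$, independent of each other and of $\omega$. The *lower*, *true* and *upper* inputs are

$$
U^-_{t,i}=\frac{I_{t,i}(Z^{-2})}{2^b},\qquad U_{t,i}=\frac{I_{t,i}(Z^0)+E_{t,i}}{2^b},\qquad U^+_{t,i}=\frac{I_{t,i}(Z^{2})+1}{2^b}.
$$

For a prefix $\alpha$, let $X^-_\alpha$, $X_\alpha$ and $X^+_\alpha$ be the states reached by playing $\alpha$ under these three inputs.

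The true inputs are independent and uniform. The triples $(U_t^-,U_t,U_t^+)$ are ordered and are i.i.d. over $t$. Consequently $X^-_\alpha\le X_\alpha\le X^+_\alpha$.

**Definition 6.2.** For an input law $\mu$ on $[0,1]^m$, the *regularized value functions* are $V_T^\mu=C_T$ and

$$
Q_t^\mu(s,a)=C_t(s,a)+\int V^\mu_{t+1}\big(F_t(s,a,u)\big)\,\mu(du),\qquad V_t^\mu(s)=\tau\ln\Big(\frac1A\sum_ae^{Q^\mu_t(s,a)/\tau}\Big).
$$

We use the superscripts $-$ and $+$ for the laws of $U_t^-$ and $U_t^+$, and no superscript for the uniform law.

For a distribution $p$ on $\mathcal A$, let $D(p)=\sum_ap(a)\ln(Ap(a))$, which lies in $[0,\ln A]$. The Gibbs variational principle states that

$$
V_t^\mu(s)\ge\sum_ap(a)\,Q_t^\mu(s,a)-\tau D(p), \tag{6.2}
$$

with equality when $p(a)\propto e^{Q_t^\mu(s,a)/\tau}$.

**Lemma 3.** *The regularized value functions have the following properties.*

1. *$Q_t^\mu(\cdot,a)$ and $V_t^\mu$ are nondecreasing and take values in $[0,1]$.*
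2. *If $U\sim\mu$ and $U'\sim\mu'$ can be coupled so that $F_t(s,a,U)\le F_t(s,a,U')$ for all $t,s,a$, then $Q^\mu\le Q^{\mu'}$ and $V^\mu\le V^{\mu'}$.*
3. *$|V_0^\mu(s_0)-V_0^{\mu'}(s_0)|\le2\,d_{\mathrm{TV}}(\mu^{\otimes T},\mu'^{\otimes T})$.*
4. *$V_0(s_0)\ge J^*-\varepsilon/8$.*

*Proof.* See Appendix A. ∎

The next lemma is the only place where the diversification enters.

**Lemma 4.** *We have $V_0^+(s_0)-V_0^-(s_0)\le\zeta$.*

*Proof.* See Appendix A. ∎

The lower and upper systems thus start with nearly equal values. Under an arbitrary policy their values may move far apart, but under the following one they do not.

**Definition 6.3.** The *reference controller* applies the same actions to all three systems, whose states at time $t$ we denote by $X_t^-,X_t,X_t^+$. It draws $a_t$ from

$$
p_t(a)\propto\exp\big(Q_t^-(X_t^-,a)/\tau\big).
$$

Its *gap* is $\Delta_t=V_t^+(X_t^+)-V_t^-(X_t^-)$.

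This controller sees the lower state, so it serves only in the analysis.

**Lemma 5.** *Under the reference controller, $\Delta_t\ge0$ and $\mathbf E\Delta_t\le\zeta$ for all $t$.*

*Proof.* Nonnegativity follows from $X_t^-\le X_t^+$ and parts 1 and 2 of Lemma 3.

Apply (6.2) with $p=p_t$. It is an equality for the lower system and an inequality for the upper system. Subtracting cancels the term $\tau D(p_t)$ and gives

$$
\Delta_t\ge\sum_ap_t(a)\big[Q_t^+(X_t^+,a)-Q_t^-(X_t^-,a)\big].
$$

Since $C_t(X_t^+,a)\ge C_t(X_t^-,a)$, the right side is at least the conditional expectation of $\Delta_{t+1}$ given the inputs up to time $t$ and the actions before time $t$. Hence $\mathbf E\Delta_t\le\Delta_0$, and Lemma 4 completes the proof. ∎

*Proof of Theorem 1.* We show that some policy in $\Pi$ imitates the reference controller, and then count the policies.

*Step 1: choosing the policy.* Fix a prefix $\alpha\in\mathcal A^t$ and an action $a$. Let $\underline x(z)$ and $\overline x(z)$ be the states reached by playing $\alpha$ under the inputs $I(z)/2^b$ and $(I(z)+1)/2^b$. Both maps are nondecreasing, and

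$$
\underline x(Z^{-2})=X_\alpha^-,\qquad \underline x(Z^0)\le X_\alpha\le\overline x(Z^0),\qquad\overline x(Z^2)=X^+_\alpha .
$$

Apply Lemma 2 to these maps and to $g=\lfloor KQ_t(\cdot,a)\rfloor$, and call the result $\hat g_{\alpha,a}$. These functions define a policy $\hat\pi\in\Pi$.

There are at most $2A^T$ pairs $(\alpha,a)$. Also, $Q^-\le Q\le Q^+$ by Lemma 3, and $1/K\le\zeta$. Hence there is an event $\mathcal E$, determined by $\omega$ and of probability at least $1-\varepsilon/8$, on which every pair satisfies

$$
Q_t^-(X_\alpha^-,a)-\zeta\ \le\ \frac{\hat g_{\alpha,a}(X_\alpha)}K\ \le\ Q_t^+(X_\alpha^+,a). \tag{6.3}
$$

*Step 2: imitation.* Suppose that $\mathcal E$ holds and that the reference controller has played $\alpha$. In (4.2), bound the numerator using the left side of (6.3) and the normalizing sum using the right side. This gives

$$
\hat\pi(a\mid\alpha,X_\alpha)\ \ge\ \frac{\exp\big((Q_t^-(X_\alpha^-,a)-\zeta)/\tau\big)}{A\exp\big(V_t^+(X_\alpha^+)/\tau\big)}\ =\ p_t(a)\,e^{-(\Delta_t+\zeta)/\tau}.
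$$

The two action distributions are therefore within total variation distance $(\Delta_t+\zeta)/\tau$.

Conditionally on $\omega$ and the $E_{t,i}$, couple the actions of $\hat\pi$ and of the reference controller maximally at each step, for as long as they agree. By Lemma 5, the probability that they ever disagree is at most

$$
\mathbf P(\mathcal E^c)+\sum_{t<T}\frac{\mathbf E\Delta_t+\zeta}{\tau}\ \le\ \frac\varepsilon8+\frac{2T\zeta}\tau\ =\ \frac\varepsilon4 .
$$

*Step 3: the value of the policy.* The reference controller earns at least as much in the true system as in the lower system. By the equality case of (6.2) and $D\ge0$, its expected contribution in the lower system is at least $V_0^-(s_0)$. Lemmas 3 and 4 give

$$
V_0^-(s_0)\ge V_0(s_0)-\zeta\ge J^*-\varepsilon/4 .
$$

Total contributions lie in $[0,1]$, so Step 2 yields $J(\hat\pi)\ge J^*-\varepsilon/2$.

*Step 4: selection.* Each $\hat J(\pi)$ is an average of $N$ independent variables in $[0,A^T]$ with mean $J(\pi)$. By Hoeffding's inequality and the choice of $N$, with probability at least $1-\delta$ we have $|\hat J(\pi)-J(\pi)|\le\varepsilon/4$ for all $\pi\in\Pi$. The output then has value at least $J(\hat\pi)-\varepsilon/2\ge J^*-\varepsilon$.

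*Step 5: counting.* Polynomials of degree at most $k$ on $\{0,1\}^M$ form a space of dimension at most $(M+1)^k$. This bounds the VC dimension of their positivity sets. By Sauer's lemma, there are at most $2^{(M+1)^{k+1}}$ such sets. A sketch uses $2(dR+K)$ of them, and a policy uses at most $2A^T$ sketches. Therefore

$$
\ln|\Pi|\le4A^T(dR+K)(M+1)^{k+1}.
$$

Let $\Lambda=\ln(mdRAT/\varepsilon)$. By (4.1), both $b$ and $\ln(M+1)$ are $O(\Lambda)$. Moreover,

$$
1/\eta=O\big(\kappa T^{5/2}\varepsilon^{-2}\Lambda\ln A\big),\qquad k=O(T\Lambda/\eta).
$$

Thus $(k+1)\ln(M+1)=O(\kappa T^{7/2}\varepsilon^{-2}\Lambda^3\ln A)$. Apart from $\ln(2/\delta)$, every other factor in $N$ has logarithm $O(T\Lambda)$. This proves the bound. ∎

## 7. Lower Bounds

We now address two questions:

1. Can the dependence on the dimension in Theorem 1 be improved?
2. Is monotonicity responsible for the saving?

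Throughout this section, $d=n$, $R=1$, $A=2$ and $\varepsilon=1/1000$, and the shocks follow (3.2). A learner may choose its actions adaptively. It *succeeds* on a class of problems if, on each problem in the class, it outputs an $\varepsilon$-optimal policy with probability at least $1/2$. The letter $c$ denotes positive absolute constants.

**Theorem 2.** *Let $T\ge2$. Suppose that a learner using $N$ episodes succeeds on all problems satisfying Assumptions 5.1 and 5.2. There is an absolute constant $n_*$ such that:*

1. *if $n_\rho\ge n_*$, then $\ln N\ge c\min\{T\sqrt{n_\rho},\,n_\rho\}$;*
2. *if $\rho=1/2$ and $n\ge n_*$, then $\ln N\ge c\,(\ln n)^{3/2}$.*

For a fixed horizon, part 1 matches the exponent of Theorem 1 up to a factor $O(\ln^3n)$. It also shows that, with independent shocks, exponential complexity returns when $T$ reaches $\sqrt n$.

Both parts rest on a counting argument.

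**Lemma 6.** *Draw a problem at random. Suppose that the record of an episode is determined by the learner's actions together with one element of a fixed set of size at most $e^\ell$. Suppose also that every fixed policy is $\varepsilon$-optimal with probability at most $e^{-E}$. Then a learner that succeeds on all of these problems has $N\ge(E-\ln2)/\ell$.*

*Proof.* Once its internal randomness is fixed, the learner has at most $e^{N\ell}$ possible outputs, and this list does not depend on the problem. Its average probability of success is therefore at most $e^{N\ell-E}$. ∎

We also use McDiarmid's (1989) inequality. If changing any one of $L$ independent arguments changes a function by at most $u$, then the function falls $x$ or more below its mean with probability at most $\exp(-2x^2/(Lu^2))$. Below, $\xi=G_{1,0}$ is the common factor of the first period. Note that $\mathbf P(0\le\xi\le1/2)>0.19$.

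### 7.1. The square root is necessary

*Proof of Theorem 2, part 1.* Let $\nu$ be the largest even integer not exceeding $n_\rho/2$, and set

$$
h=\min\{T-1,\lfloor\sqrt\nu\rfloor\},\qquad r=\lfloor h\sqrt\nu/100\rfloor .
$$

*The problem.* The first transition writes $x_i=\mathbf 1\{W_{1,i}>0\}$, for $i\le\nu$, into the state and sets all other coordinates to zero. A further $2h$ coordinates record the *answer* $(a_1,\dots,a_h)$: action $a$ at time $t\in\{1,\dots,h\}$ sets the coordinate $(t,a)$ to one. Nothing else changes.

Define

$$
p(w)=\binom wr\Big/\binom\nu r,\qquad p_0=p(\nu/2)\le2^{-r},\qquad L=\lceil1/p_0\rceil .
$$

Draw $L$ independent uniform $r$-subsets of $\{1,\dots,\nu\}$, called *terms*. Give each an independent uniform label in $\mathcal A^h$. The terminal contribution is one if, for some term, the coordinates in that term and the coordinates recording its label all equal one. All other contributions are zero.

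Assumptions 5.1 and 5.2 hold. An optimal policy earns one exactly when $x$, viewed as a set, contains a term.

*A likely window.* Let $\mathcal W$ be the event $\nu/2\le|x|\le\nu/2+\sqrt\nu$. We have $\rho/(1-\rho)\le1/\nu$. Given $\xi\in[0,1/2]$, the bits of $x$ are therefore independent with mean in $[1/2,\ 1/2+0.2/\sqrt\nu]$. Hoeffding's inequality gives

$$
\mathbf P(\mathcal W)\ge0.19\,\big(\tfrac12-e^{-1.28}\big)\ge\tfrac1{25}.
$$

On $\mathcal W$ we have $p_0\le p(|x|)\le p_0(1+4/\sqrt\nu)^r\le p_0e^{h/25}$. For large $\nu$ it follows that

$$
1\le L\,p(|x|)\le1.01\,e^{h/25}.
$$

*The loss of a fixed policy.* Fix a policy. For given terms and labels, let $\Gamma$ be the probability that $\mathcal W$ holds and $x$ contains some term, but contains no term whose label is the policy's answer. The policy's suboptimality is at least $\Gamma$.

The joint law of $x$ and the answer does not depend on the terms or labels. Fix $x$ in the window and an answer, and write $p=p(|x|)$. Over the random terms and labels, the event in question has probability

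$$
(1-2^{-h}p)^L-(1-p)^L\ \ge\ 1-1.01\,e^{h/25}2^{-h}-e^{-1}\ \ge\ \tfrac1{10}.
$$

Hence $\mathbf E\Gamma\ge1/250$.

Replacing one term and its label affects only those $x$ that contain the old term or the new one. Since $x$ is exchangeable, this changes $\Gamma$ by at most $2p_0e^{h/25}$. McDiarmid's inequality gives

$$
\mathbf P(\Gamma\le\varepsilon)\le\exp\big(-c\,2^re^{-2h/25}\big).
$$

An episode reveals only $x$ and one further bit. Lemma 6 with $\ell=\nu+1$ gives $\ln N\ge c\,h\sqrt\nu$ for large $\nu$, which is the claim. ∎

### 7.2. A common factor does not give polynomial complexity

*Proof of Theorem 2, part 2.* Set

$$
q=\lfloor(n-1)/2\rfloor,\qquad j=\lfloor\sqrt{\ln q}/10\rfloor,\qquad r=\lceil\ln^2q\rceil,\qquad H=\binom qj .
$$

Then $\ln H$ is of order $(\ln q)^{3/2}$. Since $\rho=1/2$, we have $\sqrt2\,W_{1,i}=\xi+G_{1,i}$.

*The problem.* Divide $2q+1$ of the first-period shocks into three groups.

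- There are $q$ *keys*. Key $i$ is *active* if $\xi+G_{1,i}>z$, where $1-\Phi(z)=2j/q$.
- There are $q$ *background bits*, each of the form $\mathbf 1\{W_{1,i}>0\}$.
- One further bit $\lambda$, of the same form, is the *signal*.

For each $j$-subset of the keys, draw an independent uniform $r$-subset of $\{1,\dots,q\}$, called its *pattern*. If $\lambda=0$, the state $x\in\{0,1\}^q$ at time one is the background. If $\lambda=1$, it is the union of the background with the patterns of all $j$-subsets of active keys. The remaining coordinates are zero, and the state does not change afterwards.

Let $g(x)=1$ if $x$ contains a pattern, and $g(x)=0$ otherwise. At time one, the first action earns $g(x)$ and the second earns $1/2$. All other contributions are zero. Assumptions 5.1 and 5.2 hold. A policy that takes the first action with probability $\pi(x)$ has suboptimality $\frac12\mathbf E|\pi(x)-g(x)|$.

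*A likely event.* We have $z\le\sqrt{2\ln q}$, and the normal hazard rate at $u\ge0$ is at most $u+1$. For large $q$ and $\xi\in[0,1/2]$, the conditional mean number of active keys therefore lies between $2j$ and $2je^{\sqrt{\ln q}}$.

Let $\mathcal W$ be the event that $\xi\in[0,1/2]$ and the number of active keys lies in $[\,j,\ e^{2\sqrt{\ln q}}\,]$. By the inequalities of Chebyshev and Markov, $\mathbf P(\mathcal W)\ge0.19-o(1)$. On $\mathcal W$, the number of $j$-subsets of active keys is between $1$ and $q^{1/5}$. Given $\xi$ and the keys, the background bits and $\lambda$ are independent with mean $\Phi(\xi)\in[1/2,3/4]$.

*The loss of a fixed policy.* For given patterns, put

$$
\Gamma=\mathbf E\big[\mathbf 1_{\mathcal W}\,|\pi(x)-\lambda|\big].
$$

On $\mathcal W$, $\lambda=1$ implies $g(x)=1$. If $\lambda=0$, then $g(x)=1$ with conditional probability at most $H(3/4)^r=o(1)$. The suboptimality is thus at least $\Gamma/2-o(1)$, uniformly over the patterns.

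Now condition on $\xi$ and the keys, within $\mathcal W$, and average over the patterns. Under either value of $\lambda$, the vector $x$ is exchangeable, so its law is determined by the law of $|x|$. If $\lambda=0$, then $|x|$ is $\operatorname{Bin}(q,\Phi(\xi))$. If $\lambda=1$ and the added patterns cover $i\le rq^{1/5}$ coordinates, then $|x|$ is $i+\operatorname{Bin}(q-i,\Phi(\xi))$.

Shifting such a binomial by one moves it in total variation by its largest atom, which is $O(q^{-1/2})$. The two laws of $x$ are therefore within $O(rq^{-3/10})=o(1)$ of each other. Each value of $\lambda$ has conditional probability at least $1/4$, so for large $q$,

$$
\mathbf E\Gamma\ge\tfrac14\mathbf P(\mathcal W)(1-o(1))\ge0.04 .
$$

By symmetry, the probability that $\mathcal W$ holds and a given $j$-subset is active is at most $q^{1/5}/H$. This bounds the effect on $\Gamma$ of changing one pattern. McDiarmid's inequality gives

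$$
\mathbf P(\Gamma\le0.02)\le\exp(-cHq^{-2/5}).
$$

If $\Gamma>0.02$ and $q$ is large, the policy is not $\varepsilon$-optimal. An episode reveals only $x$ and one further bit, so Lemma 6 gives $N\ge cHq^{-7/5}$. ∎

### 7.3. Monotonicity is responsible for the saving

**Proposition 2.** *Let $\rho=0$ and $T=2$. If either part 2 or part 3 of Assumption 5.1 is dropped, then a successful learner needs $\ln N\ge cn$ for large $n$.*

*Proof.* See Appendix A. ∎

When only part 3 is dropped, the optimal value functions are still monotone. Monotone value functions alone therefore do not permit a subexponential bound.

## 8. Conclusion

We studied bounded, finite-action problems on a grid whose contributions are monotone in the state and whose transitions are monotone in both the state and the shocks. For a fixed horizon, action set and small accuracy, and with the state dimension equal to the number of shocks, we determined the exponent of the sample complexity up to logarithmic factors. With $n$ independent shocks, monotonicity lowers that exponent from order $n$ to order $\sqrt n$. With a Gaussian common factor of correlation $\rho$, it lowers the exponent to order $\sqrt{\min\{n,1/\rho\}}$. The learner needs no model and never observes the shocks.

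Two questions remain open. The first is the exact dependence on the horizon and the accuracy. The second is whether an algorithm as simple as Monotone-ADP can achieve a comparable saving in running time on a natural subclass.

## Appendix A. Proofs

**Proof of Proposition 1.** The vector $v=\mathbf 1$ is feasible, so $\kappa(B)\le\sqrt m$. A nonzero row of $B$ forces $\max_iv_i\ge1$, so $\kappa(B)\ge1$. For $B=I_n$ the constraint is $v\ge\mathbf 1$, which gives $\sqrt n$.

In (3.2), $m=n+1\le2n$. If $\rho>0$, another feasible vector has the single nonzero entry

$$
v_0=\frac{\sqrt\rho+\sqrt{1-\rho}}{\sqrt\rho}\le\sqrt{2/\rho}.\qquad∎
$$

**Proof of Lemma 1.** Since $h=\sum_{l=1}^L\mathbf 1\{h\ge l\}$, it suffices to treat $L=1$. Write $Z=Z^{j+1/2}$, and define

$$
\psi_1(Z)=\mathbf P\big(h(Z^j)=1\mid Z\big),\qquad\psi_0(Z)=\mathbf P\big(h(Z^{j+1})=0\mid Z\big).
$$

We have $Z^j\le Z\le Z^{j+1}$. Thus $\psi_1>0$ implies $h(Z)=1$, and $\psi_0>0$ implies $h(Z)=0$. In particular, $\psi_0\psi_1=0$.

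For $p<p'$, the correlation $\varrho$ between $\mathbf 1\{\omega_i\le p\}$ and $\mathbf 1\{\omega_i\le p'\}$ satisfies

$$
\varrho^2=\frac{p(1-p')}{p'(1-p)}=1-\frac{p'-p}{p'(1-p)}\le1-(p'-p).
$$

When $p'-p=\eta/2$, this gives $\varrho\le e^{-\eta/4}$. The conditional expectation of either standardized bit, given the other, is $\varrho$ times the other standardized bit.

Expand $h(Z^j)$ in the orthonormal basis of products of standardized bits. Conditioning on $Z$ multiplies each coefficient of degree $i$ by $\varrho^i$. Hence the part of $\psi_1$ of degree greater than $k$ has $L^2$ norm at most $e^{-\eta k/4}$. The same argument, applied to $1-h(Z^{j+1})$, gives this bound for $\psi_0$.

Let $P$ be the part of $\psi_1-\psi_0$ of degree at most $k$, and let $\beta=\mathbf 1\{P(Z)>0\}$. The probability that the required inequalities fail is

$$
\mathbf E\big[\psi_1\mathbf 1\{P\le0\}+\psi_0\mathbf 1\{P>0\}\big]\ \le\ \mathbf E|\psi_1-\psi_0-P|\ \le\ 2e^{-\eta k/4}.
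$$

The first inequality holds pointwise because $\psi_0\psi_1=0$. ∎

**Proof of Lemma 3.** The value $V_t^\mu(s)$ is nondecreasing in each $Q_t^\mu(s,a)$ and lies between the smallest and the largest of them. Parts 1 and 2 follow by backward induction from Assumptions 5.1 and 5.2.

By (6.2) and backward induction, $V_0^\mu(s_0)$ is the maximum over Markov policies of

$$
\mathbf E\Big[\sum_{t<T}\big(C_t(S_t,a_t)-\tau D(p_t)\big)+C_T(S_T)\Big],
$$

where $p_t$ is the action distribution at time $t$. The bracket lies in $[-\varepsilon/8,1]$. For a fixed policy, its conditional mean given the inputs does not depend on $\mu$, and it ranges over an interval of length at most $2$. This proves part 3.

Evaluating the same expression at an optimal policy for the original problem proves part 4. ∎

**Proof of Lemma 4.** Put $\theta=16b\eta$ and $\gamma=(3/4)^b$. By (4.1),

$$
2\theta\kappa\sqrt T=\zeta/2,\qquad 4mT\gamma\le\zeta/2 .
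$$

*One coordinate.* Let $I_p$ be an integer whose $b$ binary digits are independent with mean $p\in[1/4,3/4]$. For $1\le i<2^b$, let $q(p)=\mathbf P(I_p\ge i)$.

The derivative in $p$ of the probability of any single outcome is at most $4b$ times that probability in absolute value. Summing over the event or over its complement gives $|q'|\le4b\min\{q,1-q\}$.

The function $\Phi'(\Phi^{-1}(q))$ is concave, vanishes at $0$ and $1$, and equals $(2\pi)^{-1/2}$ at $1/2$. It is therefore at least $\frac12\min\{q,1-q\}$. It follows that $p\mapsto\Phi^{-1}(q(p))$ is $8b$-Lipschitz.

Let $Y=\Phi(G+\theta)$, with $G$ standard normal. Since $q(1/2)=1-i2^{-b}$, we obtain

$$
\mathbf P(I_{1/2+2\eta}\ge i)\le\Phi\big(\Phi^{-1}(1-i2^{-b})+\theta\big)=\mathbf P(Y\ge i2^{-b}).
$$

The inequality between the two probabilities also holds for $i=2^b$.

Let $U^+=(I_{1/2+2\eta}+1)2^{-b}$. Every atom of $I_p$ has mass at most $\gamma$. For $0\le i<2^b$ and $u\in[i2^{-b},(i+1)2^{-b})$, we therefore have

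$$
\mathbf P(U^+>u)=\mathbf P(I_{1/2+2\eta}\ge i)\le\mathbf P(I_{1/2+2\eta}\ge i+1)+\gamma\le\mathbf P(Y>u)+\gamma .
$$

Take $w$ uniform on $[0,1]$. Realize $Y$ as its quantile at $w$, and $U^+$ as its quantile at $w-\gamma$ modulo one. In this coupling, $\mathbf P(U^+>Y)\le\gamma$.

*All coordinates.* Use this coupling independently in each coordinate, so that now $Y=\Phi(G+\theta\mathbf 1)$ with $G$ standard Gaussian in $\mathbb R^m$. Let $\mu'$ be the law of $\min\{U^+,Y\}$. Part 3 of Lemma 3 gives

$$
V_0^+(s_0)\le V_0^{\mu'}(s_0)+2mT\gamma .
$$

Let $v$ attain the minimum in Definition 3.1, and let $\mu''$ be the law of $\Phi(G+\theta v)$. Since $B(G+\theta\mathbf 1)\le B(G+\theta v)$, part 2 of Lemma 3 gives $V^{\mu'}\le V^{\mu''}$.

By Pinsker's inequality, $\mu''^{\otimes T}$ is within total variation distance $\theta\kappa\sqrt T/2$ of the uniform law. Applying part 3 again,

$$
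V_0^+(s_0)\le V_0(s_0)+2mT\gamma+\theta\kappa\sqrt T\le V_0(s_0)+\zeta/2 .
$$

Finally, $\mathbf 1-U^-$ has the same law as $U^+$, and $B(G-\theta\mathbf 1)\ge B(G-\theta v)$. The same argument with the inequalities reversed gives $V_0^-(s_0)\ge V_0(s_0)-\zeta/2$. ∎

**Proof of Proposition 2.** The first transition writes a uniform element $x$ of a set $\mathcal X\subseteq\{0,1\}^{n-2}$ into the state. The last two coordinates record the action $a_1$. Give each $y\in\mathcal X$ an independent uniform label in $\mathcal A$. The only contribution is terminal.

If part 2 is dropped, let $\mathcal X$ be the whole cube, with $x_i=\mathbf 1\{W_{1,i}>0\}$. The contribution is one when the label of $x$ is recorded.

If part 3 is dropped, let $\mathcal X$ be a middle layer of the cube. Generate $x$ from $W_{1,1}$ by splitting the real line into $|\mathcal X|$ intervals of equal probability. The contribution is one when the label of some $y\in\mathcal X$ with $y\le x$ is recorded. This is nondecreasing in the state, and for $x\in\mathcal X$ the only such $y$ is $x$ itself.

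In both cases $J^*=1$. The suboptimality of a fixed policy is an average of $|\mathcal X|\ge2^{n-2}/n$ independent variables in $[0,1]$, each with mean $1/2$. By Hoeffding's inequality, the policy is $\varepsilon$-optimal with probability at most $e^{-c|\mathcal X|}$. Lemma 6 with $\ell=n$ completes the proof. ∎

## References

M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.

A. Blum, C. Burch and J. Langford. On learning monotone Boolean functions. *Proceedings of FOCS*, 1998.

N. H. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. *Journal of the ACM*, 43:747–770, 1996.

S. Chatterjee and S. Sen. Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands. arXiv:2110.10245, 2021.

Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

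R. M. Dudley, S. R. Kulkarni, T. Richardson and O. Zeitouni. A metric entropy bound is not sufficient for learnability. *IEEE Transactions on Information Theory*, 40:883–885, 1994.

M. Geist, B. Scherrer and O. Pietquin. A theory of regularized Markov decision processes. *Proceedings of ICML*, 2019.

B. T. Graham and G. R. Grimmett. Influence and sharp-threshold theorems for monotonic measures. *Annals of Probability*, 34:1726–1745, 2006.

N. Harms and Y. Yoshida. Downsampling for testing and learning in product distributions. *Proceedings of ICALP*, 2022.

D. R. Jiang and W. B. Powell. An approximate dynamic programming algorithm for monotone value functions. *Operations Research*, 63:1489–1511, 2015. arXiv:1401.1590.

M. Kearns and D. Koller. Efficient reinforcement learning in factored MDPs. *Proceedings of IJCAI*, 1999.

M. Kearns, Y. Mansour and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. *Advances in Neural Information Processing Systems* 12, 1999.

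M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49:193–208, 2002.

S. Kunnumkal and H. Topaloglu. Exploiting the structural properties of the underlying Markov decision problem in the Q-learning algorithm. *INFORMS Journal on Computing*, 20:288–301, 2008.

R. J. Kunsch. The difficulty of Monte Carlo approximation of multivariate monotone functions. *Journal of Approximation Theory*, 241:33–56, 2019.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 148–188, 1989.

K. P. Papadaki and W. B. Powell. Exploiting structure in adaptive dynamic programming algorithms for a stochastic batch service problem. *European Journal of Operational Research*, 142:108–127, 2002.

M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16:243–258, 1996.

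T. Xie, D. J. Foster, Y. Bai, N. Jiang and S. M. Kakade. The role of coverage in online reinforcement learning. arXiv:2210.04157, 2022.

J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.
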